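# The Large-Network Exponent of Random Group Averaging: Mean-Square Analysis Is Sharp for Groups of Two and Three, and for No Larger Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous federated learning protocol of Wu et al., the first $B$ of $N$ cloud servers to become ready average their models. When latencies are i.i.d. across servers and rounds, the mean-square rate of this consensus process is easy to compute. We determine the rate of a typical run, with matching upper and lower bounds. First, fix $B$ and let $N\to\infty$ through integers that have a prime factor not dividing $B$. The almost sure exponent per round is then asymptotic to $\kappa_BB/N$, where $\kappa_B=\max_{1\le p\le2}(1-B^{1-p})/p$. This agrees with the mean-square exponent for $B=2,3$ and is strictly larger for every $B\ge4$. Some arithmetic condition is necessary, but for all large $N$ the same rate holds with high probability over exponentially many rounds. Second, let $B/N\to\beta_0\in(0,1)$. Over horizons $T$ with $T/\ln N\to\infty$ and $\ln T=o(\ln^2N)$, the exponent converges in probability to $-\ln(1-\beta_0)$, twice the mean-square value. The main work is the lower bound on the disagreement, since the mixing matrices are singular and exact cancellations do occur.

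## 1 Introduction

A federated learning service is often run by a cluster of servers, each waiting on its own edge devices. To avoid waiting for the slowest server, the FedBCD scheme of Wu et al. [1] closes a round as soon as $B$ of the $N$ servers are ready. Two features shape the resulting process:

- only the $B$ ready servers mix their models, by plain averaging;
- the group is chosen by random latencies, not by the designer.

Let $P_t$ be the mixing matrix of round $t$, and let $J=\mathbf1\mathbf1^\top/N$. The disagreement that survives $T$ rounds is described by

$$A_T=P_T\cdots P_1-J. \tag{1}$$

The analysis in [1] controls the network through one estimate on this matrix (Lemma 5 there). That estimate is designed for worst-case schedules, and for this protocol it gives a decay exponent of $O(N^{-3})$ per round. The same paper models the latencies as i.i.d. and points to a trade-off between the duration of a round and the progress made in it. It computes the duration but not the progress. This leaves two questions.

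(i) *How far can the estimate on (1) be improved under the latency model?* An answer needs a lower bound on $\|A_T\|$ along the run that actually occurs.

(ii) *Does the mean-square calculation give the answer?* It is the standard tool for randomized gossip, but an expectation can be dominated by rare runs.

### 1.1 Contributions

Under the i.i.d. latency model, we prove the following.

- For fixed $B$, we find the Lyapunov exponent of (1) to leading order as $N\to\infty$, provided $N$ has a prime factor not dividing $B$. Here time goes to infinity first.
- We show that this exponent has a freezing transition. It matches the mean-square exponent for $B\le3$ and exceeds it for $B\ge4$, by a factor that tends to two as $B$ grows.
- Without any arithmetic condition, we prove the same rate with high probability for up to $e^{cN}$ rounds.
- For $B$ proportional to $N$, the regime of the latency analysis in [1], we show that the factor is exactly two in the limit. This holds for superlogarithmic horizons with $\ln T=o(\ln^2N)$.

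The results concern the consensus layer of FedBCD. We make no claim about its rate of convergence to stationary points.

### 1.2 Related Work

Boyd et al. [2] analyze randomized gossip through second moments, and the same approach is used for group averaging in [3]. Fagnani and Zampieri [4] compare mean-square rates with Lyapunov exponents, and use concentration estimates to argue that the former are appropriate for large networks. Their estimates do not determine the limit $T\to\infty$ at fixed $N$. Gerencsér and Gerencsér [5] express almost sure consensus rates through Lyapunov exponents, and Bajović et al. [6] compute the decay rate of the probability that a fixed accuracy is missed. To our knowledge, the large-$N$ value of the Lyapunov exponent of (1) had not been determined, even for $B=2$.

In probability theory, (1) is the repeated averaging process. Chatterjee et al. [7] prove an $\ell_1$ cutoff for pairs, Caputo, Quattropani and Sau [8] treat blocks, and Yao and Zhang [9] treat random regular graphs. These cutoff results concern the time needed to reach a fixed accuracy. The role of divisibility in finite-time consensus is known from [10], [11].

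The variational form of $\kappa_B$ is the classical one for polymers on trees, due to Derrida and Spohn [12]. It also governs kinetic equations for infinite populations [13], and Cook and Derrida [14] used the tree picture to predict Lyapunov exponents of large sparse random matrices. Our contribution is a proof for a finite system with conservation, singular matrices and unbounded time. We borrow three ideas: front propagation in finite populations [15], the doubling of scales for matrix products [16], and sign-swapping arguments of Littlewood–Offord type [17].

## 2 Problem Statement

Let $2\le B<N$, $\beta=B/N$ and $\rho=1-\beta$. The group of round $t$ is a set $S_t$ of $B$ servers. The matrix $P_t$ replaces the entries indexed by $S_t$ with their mean and leaves the others unchanged. We write $\|\cdot\|$ for the Euclidean and spectral norms.

For i.i.d. groups, Kingman's theorem [18] shows that

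$$\lambda(N,B)=-\lim_{T\to\infty}\frac1T\ln\|A_T\|=-\lim_{T\to\infty}\frac1T\,\mathbb E\ln\|A_T\| \tag{2}$$

exists almost surely in $[0,\infty]$. Our goal is to evaluate it.

**Remark 1.** Suppose that in FedBCD all servers use the stepsize $\eta_z$ and have the same total penalty weight $\Gamma$. The cloud update then reads
$$z^{(t)}=(1-\eta_z\Gamma)P_tz^{(t-1)}+\eta_z\Gamma\bar x^{(t)},$$
where $\bar x^{(t)}$ lists the weighted mean of the device models at each server. The cloud disagreement is therefore a discounted sum of the initial condition and past inputs, each multiplied by a matrix of the form (1).

## 3 Random Group Averaging

**The mean-square rate.** For a uniformly random group, $P_t^2=P_t$ and $\mathbb EP_t=(1-\beta')I+\beta'J$, where $\beta'=(B-1)/(N-1)$. Hence $\mathbb E\|A_Tx\|^2=(1-\beta')^T\|x\|^2$ for every zero-mean $x$. The corresponding exponent is

$$\lambda_{\rm ms}=-\tfrac12\ln(1-\beta').$$

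For fixed $B$, this is asymptotic to $\beta(1-1/B)/2$.

**A competing rate.** The following picture is only motivation. Trace one server's model backward in time. It is a weighted sum of earlier models, and each weight splits into $B$ equal parts about once every $1/\beta$ rounds. After $s/\beta$ rounds, the $p$th powers of the weights sum to about $e^{-s(1-B^{1-p})}$ on average. For centered models, every $p\in[1,2]$ gives a bound on the weighted sum. This suggests the constant

$$\kappa_B=\max_{1\le p\le2}\frac{1-B^{1-p}}p. \tag{3}$$

The derivative in $p$ has the sign of $B^{1-p}(1+p\ln B)-1$, which is decreasing in $p$. So the maximizer is $p=2$ exactly when $2\ln B\ge B-1$, that is, when $B\le3$. For $B\ge4$ it is the root $p<2$ of $B^{p-1}=1+p\ln B$, and $\kappa_B>(1-1/B)/2$. Moreover, $\kappa_B\to1$ as $B\to\infty$.

**Latency analysis.** A round lasts $\tau_{(B)}$, the $B$th smallest of the $N$ latencies. When $\mathbb E\tau_{(B)}$ is finite, the law of large numbers turns (2) into the exponent $\lambda(N,B)/\mathbb E\tau_{(B)}$ per unit of time. We evaluate this ratio in Section 5.

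## 4 Theoretical Convergence Analysis

We use two assumptions.

**Assumption 1.** The groups $S_1,S_2,\dots$ are independent and uniform among the $B$-subsets of servers.

**Assumption 2.** Some prime divides $N$ but not $B$.

Assumption 1 holds when the latencies are i.i.d. across servers and rounds and ties are broken at random. Assumption 2 is needed only for the infinite horizon. For fixed $B$, it excludes a set of integers of density zero.

**Theorem 1.** *Fix $B\ge2$, and suppose that Assumption 1 holds.*

*(i) For every $\delta\in(0,\kappa_B)$ there are $c,C>0$ such that, for all sufficiently large $N$, with probability at least $1-5/N$,*

$$C^{-1}e^{-(\kappa_B+\delta)\beta T}\le\|A_T\|\le CN^2e^{-(\kappa_B-\delta)\beta T}\qquad\text{for all }T\le e^{cN}.$$

*(ii) As $N\to\infty$ through integers satisfying Assumption 2,*

$$\frac NB\,\lambda(N,B)\to\kappa_B.$$

*(iii) If $N$ is a power of $B$, then $\lambda(N,B)=\infty$.*

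**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) For all $2\le B<N$, $p\in[1,2]$ and $T\ge0$,*

$$\mathbb E\|A_T\|^p\le2N\big(1-\beta+2\beta B^{1-p}\big)^T.$$

*(ii) Let $N\to\infty$ with $B/N\to\beta_0\in(0,1)$, $T/\ln N\to\infty$ and $\ln T=o(\ln^2N)$. Then*

$$-\frac1T\ln\|A_T\|\to-\ln(1-\beta_0)\quad\text{in probability}.$$

The proofs are in Appendices A and B.

**Remark 2.** Part (iii) of Theorem 1 shows why part (ii) does not follow from part (i). Events that are invisible for exponentially many rounds can still determine the limit (2). Under Assumption 2 the disagreement never vanishes, but it can still fall by a huge factor in a single round. We have to show that such falls contribute negligibly.

## 5 Numerical Illustration

The table evaluates (3); it does not report simulations.

| $B$ | 2 | 3 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| maximizing $p$ | 2 | 2 | 1.942 | 1.689 | 1.442 | 1.337 |
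| typical rate $\kappa_B$ | 0.2500 | 0.3333 | 0.3754 | 0.4709 | 0.6029 | 0.6750 |
| mean-square rate | 0.2500 | 0.3333 | 0.3750 | 0.4500 | 0.4950 | 0.4995 |

Consider exponential latencies of mean one. For fixed $B$ we have $\mathbb E\tau_{(B)}\sim B/N$, so $\kappa_B$ is also the limiting exponent per unit of time. For $B/N\to\beta_0$ we have $\mathbb E\tau_{(B)}\to-\ln(1-\beta_0)$, so the exponent of Theorem 2(ii) becomes $1$ per unit of time.

The two analyses therefore give different advice on the group size. In mean square, groups of ten already achieve 90% of the rate of groups proportional to $N$. On a typical run, they achieve 47%.

## 6 Conclusion

For large clouds with i.i.d. latencies, we have determined how far the consensus estimate behind asynchronous FedBCD can be improved. Among fixed group sizes, the mean-square answer is asymptotically correct only for two and three. We have not determined the infinite-horizon exponent when $B$ grows with $N$, nor for every $N$ that violates Assumption 2.

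## Appendix A: Proof of Theorem 1

**Notation.** In this appendix $B$ is fixed, $\kappa=\kappa_B$, and $N$ is sufficiently large. Positive constants $c,C$ may depend on $B$ and $\delta$, and may change from line to line. A *word* is a finite sequence of groups. We write $x_t=P_tx_{t-1}$ and $f(T)=\mathbb E\ln\|A_T\|$.

Since $P_tJ=JP_t=J$, matrices of the form (1) multiply when words are concatenated. In particular, $\|A_T\|\le1$ is nonincreasing in $T$. The law of $A_T$ is invariant under transposition and under conjugation by a permutation matrix.

### A.1 Some Preliminary Facts

**Fact 1** ([19], [20]). *For independent centered variables and $1\le p\le2$, we have $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement.*

**Fact 2.** *Any $B^m$ servers can be set to their mean by a word of length $mB^{m-1}$. Under Assumption 2, every word of length $T$ satisfies $\|A_T\|\ge N^{-1}B^{-T}$.*

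*Proof:* Arrange the servers in an $m$-dimensional grid of side $B$, and average along each direction in turn. For the second claim, the entries of $P_T\cdots P_1$ lie in $B^{-T}\mathbb Z$, whereas $1/N$ does not. ∎

For $x\in\mathbb R^N$ and $\xi>0$, define

$$\varphi_x(\xi)=\frac1N\sum_ne^{\mathrm i\xi x(n)},\qquad u_x(\xi)=1-|\varphi_x(\xi)|.$$

**Fact 3.** *Let $b=|x(n)-x(n')|$, where $n,n'$ are independent uniform indices.*

*(i) $u_x(\xi)\le\xi^2\|x\|^2/N$.*

*(ii) $u_x(\xi/m)\ge u_x(\xi)/(2m^2)$ for every positive integer $m$.*

*(iii) If $u_x(\xi)\ge\alpha$, then $\mathbb P(b\ge\sqrt\alpha/\xi)\ge\alpha/4$.*

*Proof:* The quantity $1-|\varphi_x(\xi)|^2=\mathbb E(1-\cos\xi b)$ lies between $u_x(\xi)$ and $2u_x(\xi)$. Now use $1-\cos y\le\min\{y^2/2,2\}$ and $1-\cos my\le m^2(1-\cos y)$. ∎

### A.2 One-Window Progress

**Lemma 1.** *Fix $p\in[1,2]$ and $s>0$, and put $W=\lceil s/\beta\rceil$. For all large $N$ and every zero-mean $x_0$,*

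$$\mathbb E\|x_W\|_p^p\le3e^{-s(1-B^{1-p})}\|x_0\|_p^p.$$

*Proof:* A row of $P_W\cdots P_1$ has the law of $w_W$, where $w_t=P_tw_{t-1}$ and $w_0$ is a coordinate vector. Let $k_t$ be the size of the support of $w_t$. A group meets this support with probability at most $\beta k_t$. Hence $\mathbb Ek_t\le(1+\beta B)^t=O(1)$ for $t\le W$.

Averaging never increases $V_t=\|w_t\|_p^p\le1$. For each $n$ in the support, the next group meets the support in exactly $\{n\}$ with probability at least $\beta(1-\beta k_t)$. In that case $V_t$ decreases by $(1-B^{1-p})w_t(n)^p$. Therefore

$$\mathbb EV_{t+1}\le\big(1-\beta(1-B^{1-p})\big)\mathbb EV_t+\beta^2\,\mathbb Ek_t,$$

and so $\mathbb EV_W\le e^{-s(1-B^{1-p})}+O(1/N)$.

By permutation invariance, we may replace $x_0$ with $\Pi x_0$, where $\Pi$ is an independent uniform permutation. Fix a row $w$ with at most $N^{1/3}$ nonzero entries. On its support, $\Pi x_0$ is an i.i.d. sample from $x_0$ conditioned on having distinct indices, an event of probability $1-o(1)$. Fact 1 gives

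$$\mathbb E|\langle w,\Pi x_0\rangle|^p\le(2+o(1))\|w\|_p^p\,\|x_0\|_p^p/N.$$

A row has larger support with probability $o(1)$, and Jensen's inequality then gives the bound $\|x_0\|_p^p/N$. Summing over the rows completes the proof. ∎

The next lemma is the converse. It shows that a positive amount of spread survives at a scale that shrinks no faster than (3) allows. Write $u_t=u_{x_t}$ and $\varphi_t=\varphi_{x_t}$.

**Lemma 2.** *For every $\delta>0$ there are $s,c>0$, $\alpha\in(0,1/2)$ and an integer $j\ge0$ with $j\ln B\le(\kappa+\delta)s$ such that the following holds for all large $N$. Put $W=\lceil s/\beta\rceil$. If $N^{-0.4}\le a\le\alpha$ and $u_0(\xi)\ge a$, then*

$$\mathbb P\big(u_W(B^j\xi)\ge2a\big)\ge1-e^{-ca^2N}.$$

*Proof:* **Choice of parameters.** Let $p\in(1,2]$ maximize (3), and set $\theta=B^{1-p}$ and $\iota=\kappa/\ln B$. The derivative at the maximizer is $(\theta\ln B-\kappa)/p$. It is nonnegative, and it vanishes if $p<2$. In particular, $\iota\le\theta$. Define

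$$G(\theta',\iota')=(2\iota'-\theta')\ln B-1+\theta'-\theta'\ln\theta'.$$

Then $G(\theta,\iota)=(2-p)(\kappa-\theta\ln B)=0$. The derivative of $G$ at this point in the direction $(1,1)$ is $p\ln B>0$. So we can choose $0<\epsilon\le\delta/\ln B$ with $G(\theta+\epsilon,\iota+\epsilon)>0$.

By Stirling's formula, for a sufficiently large $s$ the integers $d=\lfloor(\theta+\epsilon)s\rfloor$ and $j=\lfloor(\iota+\epsilon)s\rfloor\le d$ satisfy

$$B^{2j-d}e^{-s}s^d/d!\ge8. \tag{4}$$

**Evolution of the characteristic function.** Samples of size $B$ with and without replacement differ by at most $B^2/(2N)$ in total variation. Hence, for every frequency $\omega$,

$$\mathbb E[\varphi_{t+1}(\omega)\mid x_t]=\rho\,\varphi_t(\omega)+\beta\,\varphi_t(\omega/B)^B+\beta e_t,\qquad|e_t|\le B^2/N.$$

The associated martingale differences have modulus at most $4\beta$, and $W\beta^2=O(1/N)$.

Put $\omega_m=B^{m+j-d}\xi$ for $0\le m\le d$. Let $\eta=c_0a$, with a small constant $c_0$ to be chosen below. Unroll the recursion, apply Azuma's inequality, and take a union bound over $t\le W$ and $m\le d$. With probability at least $1-e^{-ca^2N}$, for all these $t$ and $m$,

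$$u_t(\omega_m)\ge\rho^tu_0(\omega_m)+\beta\sum_{r<t}\rho^{t-1-r}g\big(u_r(\omega_m/B)\big)-\eta, \tag{5}$$

where $g(u)=1-(1-u)^B$. We used the identity $\rho^t+\beta\sum_{r<t}\rho^{t-1-r}=1$. The bound $a^2N\ge N^{0.2}$ absorbs the cost of the union bound.

**Comparison with a linear system.** Fact 3(ii) gives $u_0(\omega_0)\ge a_1:=aB^{2j-2d}/2$. Define

$$y_{t,m}=a_1B^m\binom tm\beta^m\rho^{t-m}.$$

For small $\alpha$, we have $y_{t,m}\le B^da\le1$. For $m\ge1$, we have $y_{t,m}=\beta\sum_{r<t}\rho^{t-1-r}By_{r,m-1}$.

On $[0,1]$, the function $g$ is increasing and $B$-Lipschitz, and $g(y)\ge By-B^2y^2$. Induction on $m$ in (5) therefore yields $u_t(\omega_m)\ge y_{t,m}-E_m$, where

$$E_0=\eta,\qquad E_m=BE_{m-1}+B^{2d+2}a^2+\eta.$$

Choose $c_0$ and $\alpha$ so small that $E_d\le a$. The Poisson limit of the binomial law and (4) give $y_{W,d}\ge3a$ for large $N$. Since $\omega_d=B^j\xi$, the lemma follows. ∎

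### A.3 Proof of Theorem 1

**Part (i), upper bound.** Take the maximizing $p$ in Lemma 1, and take $s$ so large that $e^{\delta s/2}\ge6$. Each column of $A_0$ has zero mean, and the $p$th power of its $\ell_p$ norm is at most $2$. The spectral norm is at most the entrywise $\ell_p$ norm. Hence

$$\mathbb E\|A_{kW}\|^p\le2N\,3^ke^{-p\kappa sk}.$$

By Markov's inequality and a union bound, with probability at least $1-4/N$ we have $\|A_{kW}\|^p\le N^2\,6^ke^{-p\kappa sk}$ for every $k\ge0$. Monotonicity gives the claimed upper bound for all $T$. It also gives $\lambda(N,B)\ge(\kappa-\delta)\beta$.

**Part (i), lower bound.** From now on, $s,j,\alpha,W$ are those of Lemma 2. Let $x_0$ have $\lfloor N/2\rfloor$ entries equal to $1$, as many equal to $-1$, and any remaining entry equal to zero. Then $u_0(\pi/2)\ge\alpha$.

Apply Lemma 2 with $a=\alpha$ in successive windows. With probability at least $1-e^{-cN}$, we obtain $u_{kW}(B^{jk}\pi/2)\ge\alpha$ for all $k\le e^{cN}+1$. By Fact 3(i),

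$$\|A_{kW}\|\ge\|x_{kW}\|/\sqrt N\ge(2\sqrt\alpha/\pi)B^{-jk}.$$

Taking $k=\lceil T/W\rceil\le\beta T/s+1$ proves the lower bound.

**Part (iii).** By Fact 2, some word has product $J$. Almost surely, that word eventually occurs.

**Part (ii).** We need two doubling inequalities, which are proved in Sections A.4 and A.5. Put $D=\lceil\exp(N^{0.9})\rceil$.

**Lemma 3.** *Under Assumption 2, for all $T\ge D$,*

$$f(2T-D)\ge2f(T)-CD-CN^{-5}T.$$

**Lemma 4.** *Under Assumption 2, for all $T\ge e^{N^2}$,*

$$f(2T)\ge2f(T)-C\sqrt T.$$

Let $T_*=\lceil\exp(N^{0.95})\rceil$ and $T_i=D+2^iT_*$, so that $T_{i+1}=2T_i-D$. Use the lower bound of part (i), and use Fact 2 on its exceptional event of probability at most $e^{-cN}$. This gives

$$f(T_0)/T_*\ge-(\kappa+\delta)\beta-o(1/N).$$

Lemma 3 gives

$$\frac{f(T_{i+1})}{2^{i+1}T_*}\ge\frac{f(T_i)}{2^iT_*}-\frac{CD}{2^iT_*}-CN^{-5}.$$

Sum over $i<I:=2N^2$. Since $f\le0$ and $T_I\ge2^IT_*$, we obtain

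$$f(T_I)/T_I\ge-(\kappa+\delta)\beta-o(1/N).$$

Now $T_I\ge e^{N^2}$. By Lemma 4, all further doublings together decrease $f(T)/T$ by at most $C/\sqrt{T_I}$. Thus (2) gives $\lambda(N,B)\le(\kappa+\delta)\beta+o(1/N)$. Since $\delta$ is arbitrary, the proof is complete. ∎

### A.4 Proof of Lemma 3

The plan is to cut the product at a time when one of its columns contains differences of many different sizes. Such a column is very unlikely to be nearly annihilated by the remaining rounds.

**Step 1: a word that creates many scales.** Let $M$ be a power of $B$ with $N^{0.6}\le M<BN^{0.6}$, and let $h=\lceil\ln^2N\rceil$. Start from two servers whose values differ by $\Delta$.

Take $BM$ unused servers and set them to their mean. Average the first starting server with $M-1$ of them, and the second with another $M-1$. This produces $M$ disjoint pairs, each with difference $\Delta/M$. Keep $M-1$ of the pairs, and repeat the construction from the remaining pair.

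After $h$ stages we have $h$ families of $M-1$ pairs, all disjoint. The pairs of family $i$ have difference $\Delta M^{-i}$. By Fact 2, the word has a fixed length $L\le N^{0.7}$. Its probability is at least $N^{-BL}\ge\exp(-N^{0.8})$.

**Step 2: waiting for the word.** Consider the times $t\in[T-D+W,\,T-D/2]$ for which $W$ divides $T-t$. At time $t-L$, select a column of $A_{t-L}$ of largest norm, and select the positions of its largest and smallest entries. The column has zero mean, so these entries differ by

$$\Delta\ge\|A_{t-L}\|/N\ge\|A_T\|/N. \tag{6}$$

Call $t$ successful if the next $L$ rounds form the word of Step 1 for these two positions. The trials use disjoint rounds, because $L\le W$, and there are at least $cD/N$ of them. So some trial succeeds with probability at least $1-e^{-N}$.

Let $\tau$ be the first successful time, with $\tau=T$ if there is none. This is a stopping time. On success, let $v$ be the selected column at time $\tau$.

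**Step 3: some row is well spread.** At the frequency $\pi M/\Delta$, the two members of each pair in the first family cancel in $\varphi_v$. Hence

$$u_v(\pi M/\Delta)\ge2(M-1)/N\ge N^{-0.4}.$$

Apply Lemma 2 in each window from $\tau$ to $T$, replacing $a$ by $\min\{2a,\alpha\}$ after each one. The first $O(\ln N)$ windows bring $a$ up to $\alpha$, and each fails with probability at most $\exp(-cN^{0.2})$. Each of the at most $D$ remaining windows fails with probability at most $e^{-cN}$. Altogether, the frequency grows by a factor of at most $B^{jD}$.

By (6), with probability at least $1-\exp(-N^{0.1})$, the matrix $A_T$ has a column $y$ such that

$$u_y(\xi)\ge\alpha\quad\text{for some }0<\xi\le e^{CD}/\|A_T\|. \tag{7}$$

By invariance under transposition, the same statement holds for rows.

**Step 4: anti-concentration.** Fix $v$ as in Step 2 and a vector $y$ with $u_y(\xi)\ge\alpha$. Put $r=\sqrt\alpha/\xi$. We claim that a uniform permutation $\Pi$ satisfies

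$$\mathbb P\Big(|\langle y,\Pi v\rangle|<\tfrac12\Delta M^{-h}r\Big)\le N^{-6}. \tag{8}$$

Retain $k=\lceil N^{0.3}\rceil$ pairs from each family. The permutation sends each pair to two positions; let $b$ be the absolute difference of the entries of $y$ there. For a pair in family $i$, call $\Delta M^{-i}b$ its *weight*. We first show that, except with probability $\exp(-N^{0.1})$, some $h$ pairs have weights satisfying

$$w_i\ge2w_{i+1}\quad(1\le i<h),\qquad w_h\ge\Delta M^{-h}r. \tag{9}$$

The $2hk$ positions are i.i.d. uniform positions conditioned to be distinct, an event of probability at least $1/2$. At the cost of a factor of two, we may therefore take the values $b$ to be i.i.d. By Fact 3(iii), $\mathbb P(b\ge r)\ge\alpha/4$. Divide $[r,\infty)$ into the intervals $[2^mr,2^{m+1}r)$, $m\ge0$. There are two cases.

- Some interval has probability at least $N^{-0.1}$. Then every family has a pair in that interval, except with probability $h\exp(-N^{0.2})$. Taking one such pair from each family gives (9), since $M\ge4$.
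- Every interval has probability less than $N^{-0.1}$. Examine the pairs of the first family in order. Until $2h$ intervals have been seen, each pair lands in a new one with conditional probability at least $\alpha/4-2hN^{-0.1}\ge\alpha/8$. So $2h$ intervals are seen, except with probability $\exp(-cN^{0.3})$. Taking every second one gives (9).

The weights do not change when the two images of a pair are swapped. Condition on $\Pi$ up to such swaps, select $h$ pairs satisfying (9), and also condition on the orientations of all other pairs. The $2^h$ remaining orientations are equally likely.

Swapping the $i$th selected pair changes $\langle y,\Pi v\rangle$ by $\pm w_i$. By (9), the $2^h$ resulting values are at mutual distance at least $w_h$. At most one of them lies in $(-w_h/2,w_h/2)$. Since $2^{-h}+\exp(-N^{0.1})\le N^{-6}$, this proves (8).

**Step 5: joining the two products.** Let $A'$ be the matrix (1) formed from the $T$ rounds after $\tau$. It has the law of $A_T$ and is independent of the history up to $\tau$. Since $\tau+T\ge2T-D$, on success we have

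$$\|A_{2T-D}\|\ge\|A'A_\tau\|\ge\|A'v\|.$$

Draw an independent uniform permutation $\Pi$ and put $A''=\Pi A'\Pi^\top$. Then $A''$ has the law of $A_T$ and is independent of $\Pi$ and of the history up to $\tau$. For every row $y$ of $A''$, we have $\|A'v\|\ge|\langle y,\Pi v\rangle|$.

Apply the row version of (7) to $A''$, and then apply (8) and (6). With probability at least $1-N^{-5}$,

$$\ln\|A_{2T-D}\|\ge\ln\|A_T\|+\ln\|A'\|-CD.$$

On the remaining event, Fact 2 gives the same inequality with $CT$ in place of $CD$, because both logarithms on the right are nonpositive. Taking expectations proves the lemma. ∎

### A.5 Proof of Lemma 4

We first construct a word whose product $R$ satisfies $\operatorname{rank}(R-J)\le1$. Let $Q$ be the largest power of $B$ not exceeding $N$. Put $Q'=Q/B$ and $m=\lfloor N/Q'\rfloor-1$. Then

$$1\le m<B^2,\qquad Q'\le N-mQ'\le Q.$$

1. Using the base-$B$ expansion of $N$, split the servers into $O(\ln N)$ blocks whose sizes $n_i$ are powers of $B$. Average each block.
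2. Choose $m$ disjoint sets of size $Q'$ that all take the same number of servers from each block. This is possible because $\sum_i\lfloor n_i/m\rfloor\ge Q'+Q'/m-O(\ln N)\ge Q'$. Average each set. All $mQ'$ of these servers now hold the same value.
3. Average a set of size $Q$ containing all the other servers.

The output is constant on the last set and constant on its complement. So the range of $R-J$, which consists of zero-mean vectors, has dimension at most one. By Fact 2, we can write $R-J=\sigma r_1r_2^\top$ with unit vectors $r_1,r_2$ and $0<\sigma\le1$.

The word has length $O(N\ln N)$ and probability at least $\exp(-CN\ln^2N)$. For $T\ge e^{N^2}$, it therefore occurs within any given $\lfloor\sqrt T\rfloor$ consecutive rounds with probability at least $1-1/T$.

Write $A_{2T}=A'A$, where $A$ and $A'$ come from the two halves. With probability at least $1-2/T$, the word occurs within $\sqrt T$ rounds on each side of the midpoint. In that case

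$$A=U(R-J)U_0,\qquad A'=U_0'(R-J)U',$$

where $U,U',U_0,U_0'$ are products of mixing matrices. Using the rank-one form,

$$\|A'A\|=\sigma^2\|U_0'r_1\|\,|r_2^\top U'Ur_1|\,\|U_0^\top r_2\|\ge\|A'\|\,\|A\|\,|r_2^\top U'Ur_1|.$$

The last factor is at least $\|RU'UR-J\|$. By Fact 2, this is at least $N^{-1}B^{-2\sqrt T}$. On the exceptional event, Fact 2 bounds the loss in the logarithm by $CT$. Taking expectations proves the lemma. ∎

## Appendix B: Proof of Theorem 2

**Part (i).** For zero-mean $x$, Fact 1 gives

$$\mathbb E\|P_1x\|_p^p=\rho\|x\|_p^p+B^{1-p}\,\mathbb E\Big|\sum_{n\in S_1}x(n)\Big|^p\le(\rho+2\beta B^{1-p})\|x\|_p^p.$$

Iterate this bound and sum over the columns of $A_0$, as in Section A.3.

**Part (ii).** Fix $p\in(1,2]$. Since $B^{1-p}\to0$, part (i) and Markov's inequality give

$$-T^{-1}\ln\|A_T\|\ge-p^{-1}\ln(1-\beta_0)-o(1)$$

with probability tending to one. Letting $p\downarrow1$ proves one direction.

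For the other direction, fix $\delta\in(0,1/4)$. Constants may now depend on $\beta_0$ and $\delta$. Start from the vector $x_0$ used in Section A.3, and put

$$k_0=\lfloor B\rho/2\rfloor,\qquad j_1=\Big\lceil\frac{(1-2\delta)\ln N}{-\ln\rho}\Big\rceil,\qquad j_2=\Big\lfloor\frac{(1-\delta)\ln N}{-\ln\rho}\Big\rfloor.$$

Call a time *$r$-marked* if the current vector is constant on each of two disjoint sets of size $k_0$, with values differing by at least $r$. Time zero is $1$-marked.

We claim that after an $r$-marked time, an $r/(2B)$-marked time occurs between $j_1+1$ and $j_2$ rounds later, except with conditional probability $\exp(-c\ln^2N)$.

*Survivors.* Suppose that $k$ members of one marked set have not yet been selected. By Hoeffding's inequality for sampling without replacement [20], at least $k(\rho-\ln^{-2}N)$ of them survive the next round, except with probability $\exp(-2k/\ln^4N)$. Iterating, both sets retain at least $cN^\delta$ unselected members for $j_2$ rounds, except with probability $\exp(-N^{\delta/2})$.

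*One attempt.* Consider a round in the stated range, and suppose that at least $cN^\delta$ such members remain in each set. Form $k\ge cN^\delta$ disjoint pairs, each with one survivor from each set. Call a pair *split* if exactly one of its members joins the new group.

The number $k'$ of split pairs has mean at least $2k\beta\rho$. Its variance is $O(k)$, because the covariances between pairs are $O(1/N)$. Thus $k'\ge ck$ except with probability $O(1/k)$.

Condition on which pairs are split and on the membership of every server outside them. The orientations of the split pairs are independent and uniform. The new group mean is therefore a constant plus a $\mathrm{Bin}(k',1/2)$ variable times a number of magnitude at least $r/B$. The probability that it lies at distance less than $r/(2B)$ from the previous group mean is $O(k'^{-1/2})$.

Also, at least $k_0$ members of the previous group stay outside the new one, except with probability $e^{-cN}$. So this round ends at an $r/(2B)$-marked time, except with conditional probability $CN^{-\delta/2}$.

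*Repeated attempts.* There are $j_2-j_1\ge c\ln N$ attempts. Multiplying their conditional failure probabilities, and adding the probability that too few members survive, proves the claim.

Apply the claim repeatedly, restarting at the first successful attempt each time. Since $\ln T=o(\ln^2N)$, with probability tending to one we reach a time $t\ge T$ that is $(2B)^{-m}$-marked, where $m\le T/j_1+1$. Then

$$\|A_T\|\ge\|A_t\|\ge\frac{\|x_t\|}{\sqrt N}\ge\frac{(2B)^{-T/j_1-1}}{2\sqrt N}.$$

Since $T/\ln N\to\infty$, this gives

$$-T^{-1}\ln\|A_T\|\le\frac{-\ln(1-\beta_0)}{1-2\delta}+o(1).$$

Letting $\delta\downarrow0$ completes the proof. ∎
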